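# The Exact Coverage of Conformal Meta-learners for Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often conformal meta-learners, which calibrate a treatment effect model on pseudo-outcomes, cover the individual treatment effect (ITE) of a new unit. The guarantee of Alaa, Ahmad and van der Laan needs the true propensity score, and it applies only beyond an unobservable coverage threshold that can be arbitrarily close to one. We determine the worst-case coverage exactly, for every sample size, level and assignment design. For the doubly-robust and inverse propensity weighted learners it is an explicit functional of the overlap, and it is at least $1-\alpha/\eta$ when each arm has probability at least $\eta$. The guarantee survives arbitrarily wrong nuisance estimates, hidden confounding and adaptive assignment. We characterize the pseudo-outcomes that have it, and show that all others have worst-case coverage zero. No method has better worst-case coverage unless its expected length is larger by an unbounded factor. We also obtain a necessary and sufficient condition, for each sample size and any family of designs, for valid ITE intervals of finite length to exist.

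## 1 Introduction

A decision about treating one person depends on the range of effects that this person may experience. An estimate of the conditional average treatment effect (CATE) does not supply that range. Conformal prediction (CP) [4] would supply it if ITEs could be used as calibration labels, but each unit reveals only one potential outcome.

Alaa, Ahmad and van der Laan [1] proposed *conformal meta-learners*, which calibrate on observable pseudo-outcomes instead. Their main theorem, applied to the doubly-robust (DR) and inverse propensity weighted (IPW) learners with known propensities, gives coverage $1-\alpha$ up to a slack term when $\alpha$ is below a threshold $\alpha^*$. This threshold depends on the unobserved joint law of the potential outcomes and can be arbitrarily small. Tao, Zhou and Yang [2] have since shown that every method valid under unconfoundedness and unquantified overlap has infinite expected length.

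***What can be guaranteed at a level that the user chooses?*** We divide this question in two.

**(1) What is the coverage of a conformal meta-learner?** The results above give no distribution-free bound at a fixed level such as $\alpha=0.1$, even in a balanced trial.

**(2) Can another method do better?** Weighted CP [3] is valid with known propensities, but it may return the whole real line. The impossibility result of [2] does not locate the boundary between feasible and infeasible problems.

**Contributions.** One formula answers both questions. Let $L(u)$ be the integral over $[0,u]$ of the quantile function of $\min\{\pi(X),1-\pi(X)\}$, where $\pi$ is the propensity score. A DR- or IPW-learner calibrated at the $m$-th largest of $n$ scores has worst-case miscoverage exactly
$$
\int_0^1 \mathbb P\{\mathrm{Bin}(n,L(u))<m\}\,du ,
$$
whichever propensity estimate it uses. Theorem 1 proves this and classifies all pseudo-outcomes. Theorem 2 shows that the same number is a lower bound for every procedure of comparable expected length, and for every procedure of finite length when $m=1$.

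Two further results concern calibration. When $\pi$ is unknown, Theorem 3 shows that the resulting level correction is needed even at a Gaussian location model. When $\pi$ is known or well estimated, Theorem 4 turns the asymptotic superquantile guarantee of [1] into a finite-sample one with the optimal slack.

## 2 Predictive Inference of Individual Treatment Effects

### 2.1 Problem setup

Unit $i$ has covariates $X_i$, potential outcomes $Y_i(0),Y_i(1)\in\mathbb R$ and ITE $\Delta_i=Y_i(1)-Y_i(0)$. For $i\le n$ we observe $X_i$, a treatment $W_i\in\{0,1\}$ and $Y_i=Y_i(W_i)$. A *procedure* is a measurable, possibly randomized, rule that maps these observations and $X_{n+1}$ to a set $\widetilde C\subseteq\mathbb R$. We write $|\widetilde C|$ for its Lebesgue measure and
$$
\mathrm{err}_P(\widetilde C)=\mathbb P(\Delta_{n+1}\notin\widetilde C)
$$
for its miscoverage. We use two sampling models.

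**The standard model.** As in [1], the units are i.i.d. and $(Y(0),Y(1))\perp W\mid X$, with $\pi(x)=\mathbb P(W=1\mid X=x)\in(0,1)$. Put $\pi_1=\pi$ and $\pi_0=1-\pi$. The pair $d=(P_X,\pi)$ is the *design*, and $\mathcal P(d)$ is the set of all such laws with design $d$.

**The overlap model.** The vectors $T_i=(X_i,Y_i(0),Y_i(1),\Omega_i)$, $i\le n+1$, are i.i.d., where $\Omega_i\in[0,1/2]$ need not be observed. For $i\le n$ and both $w$,
$$
\mathbb P(W_i=w\mid T_1,\dots,T_{n+1},W_1,\dots,W_{i-1})\ge\Omega_i. \tag{1}
$$
Assignment may therefore depend on the potential outcomes and on earlier data. The standard model is the special case with $\Omega=\min\{\pi(X),1-\pi(X)\}$.

### 2.2 Conformal meta-learners

A meta-learner consists of a real-valued transformation $f(x,w,y)$ and a CATE estimate $\widehat\tau(x)$. Both are fitted on separate data, on which we condition, so $n$ is the calibration sample size. The conformity scores and the oracle scores are
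$$
V_i=|f(X_i,W_i,Y_i)-\widehat\tau(X_i)|,\qquad V_i^*=|\Delta_i-\widehat\tau(X_i)|.
$$
Let $V_{[1]}\ge\dots\ge V_{[n]}$ be the ordered scores, with $V_{[0]}=\infty$. The pseudo-interval is
$$
\widehat C_m=[\,\widehat\tau(X_{n+1})-V_{[m]},\ \widehat\tau(X_{n+1})+V_{[m]}\,].
$$
Algorithm 1 of [1] at nominal level $\alpha$ returns $\widehat C_m$ with $m=\lfloor\alpha(n+1)\rfloor$.

### 2.3 The existing guarantee

Theorem 1 of [1] has two cases. If $V$ has first-order stochastic dominance over $V^*$, the coverage is at least $1-\alpha$. If $V$ dominates $V^*$ in the increasing convex order and their CDFs cross finitely often, the coverage is at least
$$
1-\alpha-e^{-2n(\alpha^*-\alpha)^2}\qquad\text{for }\alpha<\alpha^*=\mathbb P(V>v^*), \tag{2}
$$
where $v^*$ is the last crossing point, beyond which $F_V\le F_{V^*}$. Theorem 2 of [1] verifies the convex dominance for DR- and IPW-learners that use the true $\pi$.

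## 3 Bracketing Pseudo-outcomes

Each unit has two possible pseudo-outcomes, one for each arm. Our analysis rests on their position relative to the ITE.

**Definition 1 (Bracketing).** The transformation $f$ is *bracketing* if, for all $x,y_0,y_1$, the number $y_1-y_0$ lies in the closed interval with endpoints $f(x,0,y_0)$ and $f(x,1,y_1)$.

The DR-learner [6] with working propensity $\widehat\pi(x)\in(0,1)$ uses
$$
f(x,w,y)=\widehat\mu_1(x)-\widehat\mu_0(x)+(2w-1)\,\frac{y-\widehat\mu_w(x)}{\widehat\pi_w(x)},
$$
and the IPW-learner is the case $\widehat\mu_0=\widehat\mu_1=0$. Both satisfy
$$
\widehat\pi_1(x)f(x,1,y_1)+\widehat\pi_0(x)f(x,0,y_0)=y_1-y_0. \tag{3}
$$
This identity is used in [1], with $\widehat\pi=\pi$, to obtain convex dominance. It implies bracketing for *every* choice of $\widehat\pi$, $\widehat\mu_0$ and $\widehat\mu_1$.

Any pseudo-outcome can be read as an imputation of the missing outcome, by writing $f(x,1,y)=y-c_0(x,y)$ and $f(x,0,y)=c_1(x,y)-y$.

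**Proposition 1.** *The transformation $f$ is bracketing if and only if, for each $x$, the set of completed pairs*
$$
\{(c_0(x,y),y):y\in\mathbb R\}\cup\{(y,c_1(x,y)):y\in\mathbb R\}
$$
*is countermonotone, meaning that $(a-a')(b-b')\le0$ for any two of its points $(a,b)$ and $(a',b')$.*

The DR-learner imputes along the decreasing line $\widehat\pi_1(y_0-\widehat\mu_0)+\widehat\pi_0(y_1-\widehat\mu_1)=0$. The X-learner [7] uses $c_w=\widehat\mu_w(x)$. Its completed pairs form a cross, so it is not bracketing.

## 4 Validity of Conformal Meta-learners: An Exact Characterization

### 4.1 A stochastic order that applies at every level

Convex dominance compares integrated tails, whereas coverage depends on the tails themselves. We compare the tails directly and allow a distortion.

**Definition 2 (Distorted dominance).** For a non-decreasing $h:[0,1]\to[0,1]$, write $V\succeq_h V^*$ if $\mathbb P(V\ge v)\ge h(\mathbb P(V^*\ge v))$ for all $v$. Define
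$$
B_m(p)=\mathbb P\{\mathrm{Bin}(n,p)<m\},\qquad R_{n,m}(h)=\int_0^1B_m(h(u))\,du .
$$

**Definition 3 (Overlap curve).** The *overlap curve* is $L(u)=\int_0^uF_\Omega^{-1}(s)\,ds$. We write $L_d$ for the curve of a design $d$.

**Proposition 2.** *In the standard model, $V\succeq_hV^*$ implies $\mathrm{err}_P(\widehat C_m)\le R_{n,m}(h)$.*

Proofs are collected in Appendix A. Proposition 2 contains Theorem 1 of [1]. The first case of that theorem is $h(u)=u$. The second is $h(u)=\min\{u,\alpha^*\}$, which gives (2) with the slack multiplied by $1-\alpha^*$.

For a bracketing pseudo-outcome one can always take $h=L$. Every unit has an arm whose score is at least its oracle score, and that arm is assigned with probability at least $\Omega$. The next theorem shows that this observation loses nothing in the worst case.

**Theorem 1 (Exact coverage).** *Let $1\le m\le n$.*

*(i) If $f$ is bracketing, then for every $\widehat\tau$, in the overlap model,*
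$$
\mathbb P(\Delta_{n+1}\in\widehat C_m)\ \ge\ 1-R_{n,m}(L).
$$

*(ii) If $f$ is bracketing, then for every $\widehat\tau$ and every design $d$,*
$$
\inf_{P\in\mathcal P(d)}\mathbb P(\Delta_{n+1}\in\widehat C_m)\ =\ 1-R_{n,m}(L_d).
$$

*(iii) If $f$ is not bracketing, there is a law in the standard model with $\pi\equiv1/2$ under which $\widehat C_m$ has coverage zero for all $n$ and $m$, with $\widehat\tau$ equal to the exact regression function of the pseudo-outcome.*

Part (i) needs no threshold $\alpha^*$, crossing condition, moment condition, correct propensity score or unconfoundedness. Its proof applies to any score that is quasi-convex in the label, including the quantile regression score of [8].

The laws that approach the infimum in (ii) have conditionally independent, symmetric outcomes with all moments finite. For the DR-learner with $\widehat\pi=\pi$ and $\widehat\mu_w=\widehat\tau=0$, all fitted functions are exact under these laws. Better estimation therefore cannot improve the bound.

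**Corollary 1.** *Let $m=\lfloor\alpha(n+1)\rfloor\ge1$.*

*(a) If $\Omega\ge\eta>0$, then*
$$
R_{n,m}(L)\le\frac{\mathbb E\min\{m,\mathrm{Bin}(n+1,\eta)\}}{\eta(n+1)}\le\frac\alpha\eta ,
$$
*and the first inequality is an equality when $\Omega\equiv\eta$.*

*(b) If $\mathbb E[1/\Omega]\le\kappa$, then $R_{n,m}(L)\le\sqrt{\kappa\alpha}$.*

*(c) If $\Omega>0$ almost surely, then as $n\to\infty$ we have $R_{n,1}(L)\to0$ and $R_{n,m}(L)\to L^{-1}(\alpha)$, read as $1$ when $\alpha\ge L(1)$.*

Running the algorithm of [1] at nominal level $\eta\alpha$ in case (a), or $\alpha^2/\kappa$ in case (b), thus gives coverage at least $1-\alpha$ with no slack. More generally, given a lower bound on $L$, one takes the largest $m$ for which the corresponding $R_{n,m}$ is at most $\alpha$.

### 4.2 Optimality among all procedures

A competing procedure may know the design, randomize, and return sets that are not intervals. Let $|Y|_{[m]}$ be the $m$-th largest of $|Y_1|,\dots,|Y_n|$.

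**Theorem 2 (Optimality).**

*(i) For every $n$ and every nonempty family $\mathfrak D$ of designs,*
$$
\min_{\widetilde C}\ \sup_{d\in\mathfrak D}\ \sup_{P\in\mathcal P(d)}\mathbb P\big(\Delta_{n+1}\notin\widetilde C\ \text{ or }\ |\widetilde C|=\infty\big)=\sup_{d\in\mathfrak D}\int_0^1(1-L_d(u))^n\,du. \tag{4}
$$
*The minimum is attained by $\widehat C_1$ for any bracketing $f$. A procedure with almost surely finite length and coverage at least $1-\alpha$ throughout the family exists if and only if the right side is at most $\alpha$.*

*(ii) Fix a design $d$ and $1\le m\le n$. Suppose that, for some $K<\infty$,*
$$
\mathbb E_P|\widetilde C|\le K\big(1+\mathbb E_P|Y|_{[m]}\big)\quad\text{for all }P\in\mathcal P(d). \tag{5}
$$
*Then $\sup_{P\in\mathcal P(d)}\mathrm{err}_P(\widetilde C)\ge R_{n,m}(L_d)$.*

Attaining (4) requires no training data: the DR-learner with $\widehat\pi\equiv1/2$ and $\widehat\mu_w=\widehat\tau=0$ does it.

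A DR-learner with bounded $\widehat\mu_w$, $\widehat\tau$ and $1/\widehat\pi_w$ satisfies (5). By (ii), any procedure with strictly better worst-case coverage than this learner has
$$
\sup_{P\in\mathcal P(d)}\ \mathbb E_P|\widetilde C|\,/\,\mathbb E_P|\widehat C_m|=\infty .
$$

Part (i) locates the boundary of the impossibility found in [2]. For the class considered there, the right side of (4) equals one for every $n$. For a general family it converges, as $n\to\infty$, to
$$
\lim_{t\downarrow0}\ \sup_{d\in\mathfrak D}\mathbb P_d(\Omega\le t). \tag{6}
$$
Finite intervals are therefore available at every level, given enough data, exactly when (6) is zero. Neither knowledge of $\pi$ nor a uniform lower bound on it is necessary.

### 4.3 The cost of an unknown propensity score

Theorem 2 concerns worst-case outcome laws. If only an overlap bound is known, the level correction is also needed at very regular ones.

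Let $P_X$ be atomless and let $0<\eta<\omega\le1/2$. Let $\mathcal P_\eta$ contain all laws in the standard model with covariate law $P_X$ and $\eta\le\pi\le1-\eta$. Call $P\in\mathcal P_\eta$ a *location model* if $\omega\le\pi\le1-\omega$ and, given $X$, each $\varepsilon_w=Y(w)-\mu_w(X)$ has the same fixed density $g$. We take $g$ even, positive and non-increasing on $[0,\infty)$, with finite mean. Define $q(b)$ by $\mathbb P(|\varepsilon_w|>q(b))=b$, and put $Q(b)=V_{[\lfloor b(n+1)\rfloor]}$.

**Theorem 3.** *Let $P$ be a location model and $\alpha\in(0,1)$.*

*(i) At any sample size, every procedure with coverage at least $1-\alpha$ on $\mathcal P_\eta$ satisfies*
$$
\mathbb E_P|\widetilde C|\ge2(1-\alpha)\,q(\alpha\beta),\qquad\beta=\frac{\eta(1-\eta-\omega)}{\omega(1-2\eta)} .
$$

*(ii) Take the DR-learner with $\widehat\pi\equiv1/2$ and $\widehat\tau=\widehat\mu_1-\widehat\mu_0$. The intervals centered at $\widehat\tau(X_{n+1})$ with radii*
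$$
Q(\eta\alpha)\qquad\text{and}\qquad\tfrac12\{Q(\eta\alpha/2)+Q(\alpha/2)\}
$$
*have coverage at least $1-\alpha$ in the overlap model with $\Omega\ge\eta$. If $\mathbb E|\widehat\mu_w(X)-\mu_w(X)|\to0$ for both $w$ as $n\to\infty$, their expected lengths under $P$ tend to $4q(\eta\alpha)$ and $2q(\eta\alpha/2)+2q(\alpha/2)$, respectively.*

When the true design is balanced, $\beta=\eta$. The ordinary pseudo-interval is then asymptotically within a factor $2/(1-\alpha)$ of the shortest valid procedure, for all $\eta$ and $\alpha$. For Gaussian or Laplace noise and any fixed $\omega$, the ratio of the second limiting length to the lower bound tends to $1/(1-\alpha)$ as $\eta\to0$. The second interval gains because an assignment mechanism cannot hide both potential outcomes of the same unit.

### 4.4 Finite-sample superquantile calibration

With an accurate propensity score, one can change the calibration statistic instead of the level. For $a>0$ and $1\le m\le n$, define
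$$
Q^+=\min\left\{V_{[1]},\ V_{[m]}+\frac{V_{[1]}-V_{[m]}+\sum_{i\le n}(V_i-V_{[m]})_+}{a(n+1)}\right\},
$$
and let $\widehat C^+$ be the interval of radius $Q^+$ around $\widehat\tau(X_{n+1})$.

**Theorem 4.** *In the standard model, every DR- or IPW-learner satisfies, for every $\Gamma\ge1$,*
$$
\mathrm{err}_P(\widehat C^+)\le\Gamma a+R_{n,1}(L_d)+\mathbb P\big(\widehat\pi_w(X)>\Gamma\pi_w(X)\text{ for some }w\big).
$$
*In particular, if $\widehat\pi=\pi$, the coverage is at least $1-a-R_{n,1}(L_d)$.*

Theorem 3 of [1] is asymptotic, and it assumes continuous integrable scores. For $m=\lfloor a(n+1)\rfloor$, our radius exceeds theirs by at most $V_{[1]}/(a(n+1))$, which tends to zero for integrable scores.

By Theorem 2(i), no family of finite intervals has a smaller slack than $R_{n,1}(L_d)$ for all $a$. If the design is known, take $a=\alpha-R_{n,1}(L_d)$, with $Q^+=V_{[1]}$ when $a=0$. This gives coverage $1-\alpha$ whenever any procedure of finite length can.

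**Key limitations.** Choosing $m$ requires a lower bound on the overlap curve, and by (4) some information of this kind is indispensable. The corrected intervals can be conservative at a given distribution, and weighted CP may be shorter when $\pi$ is known. Our exact optimality statements concern worst-case coverage. For length at a fixed distribution, we prove optimality only up to a constant factor and only in location models.

## 5 Numerical Examples

Table 1 evaluates the formulas for four designs. No simulation is involved. The second design is the synthetic one of [1], and $I_s(2,4)$ denotes the Beta$(2,4)$ CDF.

| Design | $L(u)$ | Worst-case coverage at nominal 90% | Nominal $\alpha$ that ensures 90% | Least $n$ for a finite 90% interval |
|---|---|---|---|---|
| $\pi\equiv1/2$ | $u/2$ | 0.80 | 0.05 | 19 |
| Design of [1] | $\frac14\int_0^u(1+I_s(2,4))\,ds$ | 0.67 | 0.0257 | 36 |
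| $\pi\equiv0.1$ or $0.9$ | $u/10$ | 0 | 0.01 | 99 |
| $\pi(X)$ uniform | $u^2/4$ | 0.37 | 0.0025 | 314 |

*Table 1: The third and fourth columns are rounded large-sample limits. The last column applies to all procedures.*

The DR-learner reached its target in the experiments of [1]. The second row shows that this depended on the outcome laws used there. The third row is consistent with the undercoverage reported in [2] at $\pi\equiv0.9$. In the last row $\mathbb E[1/\Omega]=\infty$, yet valid finite intervals exist.

## 6 Conclusions

Whether a conformal meta-learner has a distribution-free guarantee is decided by bracketing, and the size of the guarantee is decided by the overlap curve. A correct propensity model is not required. The resulting formula is exact in finite samples, and it also determines when any method can give valid ITE intervals of finite length.

## Appendix A: Technical Proofs

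Write $V_i(w)=|f(X_i,w,Y_i(w))-\widehat\tau(X_i)|$, so that $V_i=V_i(W_i)$, and put $M_i=\max_wV_i(w)$. If $f$ is bracketing, then $V_i^*\le M_i$.

### A.1. Useful Lemmas

**Lemma A1.** *Every event $A$ satisfies $\mathbb E[\Omega\mathbf 1_A]\ge L(\mathbb P(A))$.*

*Proof.* This is a form of the Hardy–Littlewood inequality. Let $u=\mathbb P(A)$. The cases $u\in\{0,1\}$ are immediate. Otherwise put $c=F_\Omega^{-1}(u)$. We have $\Omega\mathbf 1_A\ge c\mathbf 1_A-(c-\Omega)_+$, and the right side has mean $cu-\int_0^u(c-F_\Omega^{-1}(s))\,ds=L(u)$. ∎

**Lemma A2.** *Let $M$ be a real random variable and $h$ be as in Definition 2. If $p:\mathbb R\to[0,1]$ satisfies $p(v)\ge h(\mathbb P(M\ge v))$ for all $v$, then $\mathbb E B_m(p(M))\le R_{n,m}(h)$.*

*Proof.* Let $S(v)=\mathbb P(M\ge v)$. Then $\mathbb P(S(M)\le u)\le u$, so $S(M)$ is stochastically larger than a uniform variable. Both $B_m$ and $B_m\circ h$ are non-increasing. Hence $\mathbb EB_m(p(M))\le\mathbb EB_m(h(S(M)))\le R_{n,m}(h)$. ∎

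**Lemma A3.** *In the overlap model, $\mathbb P(M_{n+1}>V_{[m]})\le R_{n,m}(L)$.*

*Proof.* Let $\mathcal F_i=\sigma(T_1,\dots,T_{n+1},W_1,\dots,W_i)$, $I_i=\mathbf 1\{V_i\ge M_{n+1}\}$ and $S_i=I_1+\dots+I_i$. The event in question is $\{S_n<m\}$. An arm attaining $M_i$ can be selected $\mathcal F_0$-measurably, so (1) gives
$$
\mathbb P(I_i=1\mid\mathcal F_{i-1})\ge p_i:=\Omega_i\mathbf 1\{M_i\ge M_{n+1}\}.
$$
Given $\mathcal F_0$, let $I'_1,\dots,I'_n$ be independent Bernoulli variables with means $p_i$. Set $\phi_i(s)=\mathbb P(s+\sum_{j>i}I'_j<m\mid\mathcal F_0)$. Since $\phi_i$ is non-increasing,
$$
\mathbb E[\phi_i(S_i)\mid\mathcal F_{i-1}]\le p_i\phi_i(S_{i-1}+1)+(1-p_i)\phi_i(S_{i-1})=\phi_{i-1}(S_{i-1}).
$$
Iterating yields $\mathbb P(S_n<m)\le\mathbb P(\sum_iI'_i<m)$.

Given only $M_{n+1}=v$, the $I'_i$ are i.i.d. with mean $p(v)=\mathbb E[\Omega_1\mathbf 1\{M_1\ge v\}]$. The last probability is therefore $\mathbb EB_m(p(M_{n+1}))$. Lemma A1 gives $p(v)\ge L(\mathbb P(M_1\ge v))$, and Lemma A2 completes the proof. ∎

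### A.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Suppress $x$. The two pseudo-outcomes differ from $y_1-y_0$ by $y_0-c_0(y_1)$ and $c_1(y_0)-y_1$. Bracketing is thus equivalent to
$$
(y_0-c_0(y_1))(c_1(y_0)-y_1)\le0\quad\text{for all }y_0,y_1.
$$
This is the countermonotonicity condition for one point from each graph.

It also implies the condition within each graph. Suppose $y<y'$ and $c_0(y)<c_0(y')$, and choose $y_0$ strictly between the last two values. The display gives $c_1(y_0)\le y$ and $c_1(y_0)\ge y'$, a contradiction. So $c_0$ is non-increasing, and by symmetry so is $c_1$. ∎

*Proof of Proposition 2.* Given $V^*_{n+1}=v$, the interval misses exactly when fewer than $m$ calibration scores are at least $v$. This has probability $B_m(\mathbb P(V\ge v))$, and Lemma A2 applies. ∎

To recover Theorem 1 of [1], note first that $\int_0^1B_m(u)\,du=m/(n+1)\le\alpha$. In the setting of (2), we have $\mathbb P(V\ge v)\ge\mathbb P(V^*\ge v)$ for $v>v^*$, and $\mathbb P(V\ge v)\ge\alpha^*$ for $v\le v^*$. Thus $h(u)=\min\{u,\alpha^*\}$ is admissible, and $R_{n,m}(h)\le\alpha+(1-\alpha^*)B_m(\alpha^*)$. Since $m-1\le\alpha n$, Hoeffding's inequality gives $B_m(\alpha^*)\le e^{-2n(\alpha^*-\alpha)^2}$.

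### A.3. The Least Favorable Distributions

The construction places the largest outcomes in the arms that are least likely to be observed, on many widely separated scales.

Fix a design $d$, write $L=L_d$, and let $r(x)$ be the less likely arm at $x$, with $r(x)=1$ in case of a tie. With $\Theta$ an independent uniform variable, put
$$
U=F_\Omega(\Omega-)+\Theta\{F_\Omega(\Omega)-F_\Omega(\Omega-)\}.
$$
Then $U$ is uniform and $\Omega=F_\Omega^{-1}(U)$ almost surely [22].

Fix an integer $J$ and scales $s_1\ge\dots\ge s_J\ge s_{J+1}=1$. Let $\xi,\xi'$ be independent standard normal variables, independent of $(X,\Theta)$. Define
$$
\Lambda=\lceil JU\rceil,\qquad Y(r(X))=s_\Lambda\xi,\qquad Y(1-r(X))=\xi'.
$$
Given $(X,\Theta,\xi,\xi')$, draw $W\sim\mathrm{Bernoulli}(\pi(X))$. This defines a law $P_s\in\mathcal P(d)$. We realize all the laws $P_s$, and the randomization of the procedure, with the same underlying variables.

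For $j\le J$, let
$$
N_j=\#\{i\le n:\Lambda_i\le j,\ W_i=r(X_i)\},\qquad E_j=\{N_j<m\}.
$$
Only the $N_j$ observations counted here depend on $s_1,\dots,s_j$. The count $N_j$ is binomial with success probability $\mathbb E[\Omega\mathbf 1\{U\le j/J\}]=L(j/J)$.

**Lemma A4.** *Every procedure satisfies*
$$
\mathrm{err}_{P_s}(\widetilde C)\ge R_{n,m}(L)-\frac1J-\sum_{j=1}^Je_j,\qquad e_j=\mathbb E\big[\mathbf 1_{E_j}\min\{1,|\widetilde C|/s_j\}\big].
$$

*Proof.* Condition on all variables except $\xi_{n+1}$. This fixes $\widetilde C$. On $\{\Lambda_{n+1}=j\}$, the ITE is then Gaussian with density at most $1/s_j$. Hence $\mathbb P(\Delta_{n+1}\in\widetilde C,\,E_j,\,\Lambda_{n+1}=j)\le e_j$.

By independence, $\mathbb P(E_j,\,\Lambda_{n+1}=j)=B_m(L(j/J))/J$. Subtract the first bound and sum over $j$. The function $B_m\circ L$ is monotone with values in $[0,1]$, so its Riemann sum is within $1/J$ of its integral. ∎

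**Lemma A5.** *We have $\sup_{P\in\mathcal P(d)}\mathrm{err}_P(\widetilde C)\ge R_{n,m}(L)$ in each of the following cases:*

*(a) $\widetilde C=\widehat C_m$, for any $f$ and $\widehat\tau$;*

*(b) $m=1$, and $|\widetilde C|<\infty$ almost surely under every $P\in\mathcal P(d)$.*

*Proof.* Let $\mathcal D^{(j)}$ be the data obtained by replacing each of $s_1,\dots,s_j$ by $s_{j+1}$. It is a sample from a law in $\mathcal P(d)$. On $E_j$, it differs from the actual data in at most $m-1$ observations.

In case (a), let $G_j$ be twice the largest score of $\mathcal D^{(j)}$. On $E_j$, at least one of the $m$ largest actual scores is unchanged, so $|\widetilde C|\le G_j$. In case (b), let $G_j$ be the length of the set computed from $\mathcal D^{(j)}$. On $E_j$ the two datasets coincide, so $|\widetilde C|=G_j$.

In both cases $G_j$ is finite almost surely and does not depend on $s_1,\dots,s_j$. By dominated convergence we can choose $s_J,s_{J-1},\dots,s_1$, in this order, so that $e_j\le\mathbb E\min\{1,G_j/s_j\}\le J^{-2}$. Lemma A4 then gives miscoverage at least $R_{n,m}(L)-2/J$. Let $J\to\infty$. ∎

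### A.4. Proof of Theorem 1 and Corollary 1

**Proof of statement (i).** A miss implies $M_{n+1}\ge V^*_{n+1}>V_{[m]}$. Apply Lemma A3.

**Proof of statement (ii).** Combine (i) with Lemma A5(a).

**Proof of statement (iii).** Let bracketing fail at $(x,y_0,y_1)$. Take $X\equiv x$, $Y(w)\equiv y_w$ and $\pi\equiv1/2$. The regression function of the pseudo-outcome is the midpoint of $f(x,0,y_0)$ and $f(x,1,y_1)$, and every score is half the distance between them. So $\widehat C_m$ is the interval with these two endpoints, which excludes $y_1-y_0$. ∎

*Proof of Corollary 1.* For (a), use $L(u)\ge\eta u$ and sum the beta–binomial identity
$$
\int_0^\eta\mathbb P\{\mathrm{Bin}(n,p)=j\}\,dp=\frac{\mathbb P\{\mathrm{Bin}(n+1,\eta)>j\}}{n+1}
$$
over $j<m$.

For (b) and (c), let $U_{(m)}$ be the $m$-th smallest of $n$ independent uniform variables. It has mean $m/(n+1)$, and $B_m(p)=\mathbb P(U_{(m)}>p)$. In case (b), Cauchy–Schwarz gives $u^2\le\kappa L(u)$, so $R_{n,m}(L)\le\mathbb E\sqrt{\kappa U_{(m)}}\le\sqrt{\kappa\alpha}$. In case (c), $L$ is strictly increasing, while $U_{(1)}\to0$ and $U_{(m)}\to\alpha$ in probability. Dominated convergence gives both limits. ∎

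### A.5. Proof of Theorem 2

**Proof of statement (i).** The right side of (4) is $\sup_dR_{n,1}(L_d)$. The interval $\widehat C_1$ is finite and does not use the design, so Theorem 1(i) gives the upper bound. For the lower bound, replace $\widetilde C$ by the empty set whenever its length is infinite. The miscoverage of the new procedure is the probability in (4), and Lemma A5(b) applies to each $d$.

To obtain (6), fix $t\in(0,1)$ and let $\delta=\mathbb P_d(\Omega\le t)$. Then $L_d(u)\le t$ for $u\le\delta$, and $L_d(u)\ge t(u-\delta)$ for $u\ge\delta$. Hence
$$
\delta(1-t)^n\le R_{n,1}(L_d)\le\delta+\frac1{t(n+1)}.
$$
Take suprema over $d$. In the lower bound, let $t\downarrow0$ with $n$ fixed. In the upper bound, let $n\to\infty$ and then $t\downarrow0$.

**Proof of statement (ii).** The length may now depend on all the scales, so they must be chosen together. For $\delta\in(0,1)$, set
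$$
b_1=0,\qquad b_{j+1}=m(b_j+1),\qquad s_j=\delta^{\,b_j-b_{J+1}}.
$$
Fix $j\le J$ and put $\epsilon=\delta^{\,b_j+1}$. Then
$$
\epsilon^ms_1=s_{j+1},\qquad\epsilon s_1=\delta s_j. \tag{A.1}
$$

We compare $P_s$ with a thinned law $P'\in\mathcal P(d)$. Give each unit an independent coin with success probability $\epsilon$. If $\Lambda\le j$ and the coin fails, replace the scale $s_\Lambda$ by $1$.

The observed data are unchanged if the coins of all $N_j$ counted units succeed. Given the original variables, this has probability $\epsilon^{N_j}$, which is at least $\epsilon^{m-1}$ on $E_j$. Therefore
$$
\epsilon^{m-1}\,\mathbb E_{P_s}\big[\mathbf 1_{E_j}|\widetilde C|\big]\le\mathbb E_{P'}|\widetilde C|. \tag{A.2}
$$

Under $P'$ we can write $Y_i=\sigma_i\zeta_i$, where the $\zeta_i$ are standard normal and independent of the scales $\sigma_i\le s_1$. The $m$-th largest scale $\sigma_{[m]}$ is at most $s_{j+1}$ unless at least $m$ coins succeed, an event of probability at most $2^n\epsilon^m$. Since $|Y|_{[m]}\le\sigma_{[m]}\max_i|\zeta_i|$ and $\mathbb E\max_i|\zeta_i|\le n$,
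$$
\mathbb E_{P'}|Y|_{[m]}\le n(s_{j+1}+2^n\epsilon^ms_1)=n(1+2^n)s_{j+1}.
$$
By (5), $\mathbb E_{P'}|\widetilde C|\le K's_{j+1}$ with $K'=K\{1+n(1+2^n)\}$. Now (A.2) and (A.1) give
$$
e_j\le\frac{K's_{j+1}}{\epsilon^{m-1}s_j}=\frac{K'\epsilon s_1}{s_j}=K'\delta .
$$
Lemma A4 yields $\mathrm{err}_{P_s}(\widetilde C)\ge R_{n,m}(L)-1/J-JK'\delta$. Let $\delta\to0$ and then $J\to\infty$. ∎

### A.6. Proof of Theorem 3

**Proof of statement (i).**

*Step 1 (a confounded law with the same observed data).* Since $\omega>\eta$, we have $0<\beta<1$. Choose $t>0$ with $\int\min\{g,t\}=\beta$, and define the density $g^\flat=\min\{g,t\}/\beta$.

Give each unit a hidden type $H\in\{0,1\}$ with
$$
\mathbb P(H=w\mid X=x)=\lambda_w(x):=\frac{1-\eta-\pi_w(x)}{1-2\eta}.
$$
A unit of type $w$ receives arm $w$ with probability $\eta$. Then $\mathbb P(W=w\mid X=x)=\pi_w(x)$. Because $\pi_w(x)\ge\omega$,
$$
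\beta_w(x):=\mathbb P(H=w\mid X=x,W=w)=\eta\lambda_w(x)/\pi_w(x)\le\beta.
$$

Given $(X,H)$, draw $\varepsilon_0$, $\varepsilon_1$ and $W$ independently. Let $\varepsilon_w$ have density $g^\flat$ if $H=w$, and density $(g-\beta_w(X)g^\flat)/(1-\beta_w(X))$ otherwise. The latter is nonnegative because $\beta g^\flat\le g$. Put $Y(w)=\mu_w(X)+\varepsilon_w$, and call this law $P^\flat$. Given $(X,W)$, the observed noise has density $g$. So $P^\flat$ and $P$ have the same observed-data law.

*Step 2 (validity extends to $P^\flat$).* We use the random partition argument of [2]. Divide the covariate space into $N$ cells of mass $1/N$, and attach independent uniform labels to the cells. Set $H=1$ exactly when the label of the cell of $X$ is at most $\lambda_1(X)$, and generate the remaining variables as in Step 1.

For fixed labels, $H$ is a function of $X$. The resulting law belongs to $\mathcal P_\eta$, so its miscoverage is at most $\alpha$. Now average over the labels. Given covariates $X_1,\dots,X_{n+1}$ in distinct cells, the sample has the same conditional law as under $P^\flat$. Hence $\mathrm{err}_{P^\flat}(\widetilde C)\le\alpha+\binom{n+1}2/N$. Let $N\to\infty$.

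*Step 3 (length).* Put $z=q(\alpha\beta)$ and $c=g^\flat(z)>0$. Every Borel set $A$ satisfies
$$
\int_Ag^\flat\le c|A|+\int(g^\flat-c)_+=c(|A|-2z)+\int_{-z}^zg^\flat .
$$
Under $P^\flat$, condition on everything except the test unit's noise $\varepsilon_H$. The ITE then has a translate of $g^\flat$ as its density. By Steps 1 and 2,
$$
1-\alpha\le c\big(\mathbb E_P|\widetilde C|-2z\big)+\int_{-z}^zg^\flat .
$$
If $g(z)\le t$, then $g^\flat=g/\beta$ outside $[-z,z]$. The integral equals $1-\alpha$, and so $\mathbb E_P|\widetilde C|\ge2z$. If $g(z)>t$, the integral equals $2zc\le1$, and so $\mathbb E_P|\widetilde C|\ge(1-\alpha)/c\ge2(1-\alpha)z$.

**Proof of statement (ii).** An index equal to zero gives the whole line, so assume that all indices are positive. The first interval is valid by Theorem 1(i) and Corollary 1(a).

For the second, let $M_i^-=\min_wV_i(w)$. By (3), $V^*_i\le(M_i+M_i^-)/2$. A miss therefore implies
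$$
M_{n+1}>Q(\eta\alpha/2)\qquad\text{or}\qquad M^-_{n+1}>Q(\alpha/2).
$$
The first event has probability at most $\alpha/2$ by Lemma A3 and Corollary 1(a). Since $V_i\ge M_i^-$, the second implies that $M^-_{n+1}$ exceeds the $\lfloor\alpha(n+1)/2\rfloor$-th largest of $M_1^-,\dots,M_n^-$. By exchangeability, this has probability at most $\alpha/2$.

For the lengths, note that $V_i=2|Y_i-\widehat\mu_{W_i}(X_i)|$. The average absolute difference between these scores and the i.i.d. variables $2|Y_i-\mu_{W_i}(X_i)|$ tends to zero in $L^1$. The latter have a continuous CDF that is strictly increasing on $[0,\infty)$, so $Q(b)\to2q(b)$ in probability. The bound $V_{[m]}\le m^{-1}\sum_iV_i$ dominates $Q(b)$ by a sequence that converges in $L^1$. Hence the means converge as well. ∎

### A.7. Proof of Theorem 4

Draw a treatment $W_{n+1}$ for the test unit, so that $V_1,\dots,V_{n+1}$ are i.i.d. Use the convention $0/0=0$, and write
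$$
Q=V_{[m]},\qquad S=\sum_{i\le n}(V_i-Q)_+,\qquad S'=S+V_{[1]}-Q,\qquad D_w=(V_{n+1}(w)-Q)_+ .
$$

*Step 1 (exchangeability).* Let $\bar Q$ be the $(m+1)$-th largest of all $n+1$ scores. If $V_{n+1}>Q$, then $\bar Q=Q$. Otherwise $D_{W_{n+1}}=0$. In either case,
$$
\frac{D_{W_{n+1}}}{S+D_{W_{n+1}}}\le\frac{(V_{n+1}-\bar Q)_+}{\sum_{i\le n+1}(V_i-\bar Q)_+}.
$$
By symmetry the right side has mean at most $1/(n+1)$. Integrating out $W_{n+1}$ gives
$$
\mathbb EZ\le\frac1{n+1},\qquad Z=\sum_w\pi_w(X_{n+1})\frac{D_w}{S+D_w}.
$$

*Step 2 (a miss makes $Z$ large).* Let $A$ be the event that $V^*_{n+1}>Q^+$, that $M_{n+1}\le V_{[1]}$, and that $\widehat\pi_w(X_{n+1})\le\Gamma\pi_w(X_{n+1})$ for both $w$.

On $A$ we have $Q\le Q^+<V^*_{n+1}\le V_{[1]}$. Hence $S'>0$ and $Q^+=Q+S'/(a(n+1))$. Also $S+D_w\le S'$. Identity (3) gives $V^*_{n+1}\le\sum_w\widehat\pi_w(X_{n+1})V_{n+1}(w)$, so on $A$,
$$
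Z\ge\frac{\sum_w\widehat\pi_w(X_{n+1})D_w}{\Gamma S'}\ge\frac{V^*_{n+1}-Q}{\Gamma S'}>\frac1{\Gamma a(n+1)} .
$$

*Step 3 (conclusion).* Markov's inequality gives $\mathbb P(A)\le\Gamma a$. Lemma A3 gives $\mathbb P(M_{n+1}>V_{[1]})\le R_{n,1}(L_d)$. Adding the probability that the propensity condition fails proves the theorem. ∎

## Appendix B: Literature Review

The closest earlier work falls into three groups.

**(1) Calibration on pseudo-outcomes.** The algorithm, the comparison with oracle scores, identity (3) and superquantile calibration are all due to [1]. The example in Appendix A.5 of [1] already has limiting miscoverage arbitrarily close to $2\alpha$ in a balanced trial, for small $\alpha$. Theorem 1 shows that this is the worst possible and gives the finite-sample answer for all designs. The localized pseudo-outcome method of [18] assumes first-order dominance, a condition that also appears in the analysis of label noise in [19].

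**(2) Weighted and robust conformal methods.** ITE intervals with finite-sample coverage in experiments were built from intervals for the potential outcomes in [3, 9], with [3] using the weighted CP of [5]. Bounds on the weights give guarantees under hidden confounding [10, 11]. Correcting the nominal level through a distortion function is the approach of robust validation [12], and Proposition 2 applies that idea through the classical binomial formula for order statistics. Our contribution is to identify the distortion for meta-learners and to prove that it is exact and cannot be improved. Step 1 in the proof of Theorem 4 is a self-normalization argument of the kind used in [16, 17].

**(3) Lower bounds.** The use of rarely observed outcomes to defeat nonparametric procedures goes back to [15]. The closest result for ITEs is [2], which builds on [14]. It treats unquantified overlap, and for that class its conclusion holds at every distribution. Theorems 2 and 3 treat quantified overlap, where the answers are finite. Theorem 3(i) borrows the partition argument of [2], and its form parallels the bound for approximate conditional coverage in [13]. Population-level limits from partial identification are studied in [20], and [21] shortens ITE intervals by restricting the dependence between the potential outcomes. Our coverage guarantees place no restriction on that dependence.
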